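# Multiple inheritance and the dimension of convex solutions of RCC8 networks

Claude

*Autonomous unpublished manuscript*

## Abstract

RCC8 describes how regions touch, overlap and contain each other. When the regions represent concepts they are usually required to be convex, and a consistent network with $m$ variables may then need a number of dimensions that is linear in $m$. In this paper we identify what causes such a high dimension. For a consistent atomic network, let $w$ be the largest number of pairwise incomparable variables that contain a common variable. Let $f$ be the largest length of a *flag*, a pattern of constraints that forces successive separating hyperplanes to be independent. We prove that the least dimension of a convex solution lies between $f$ and $O(w^4(w+f)\log m)$. For bounded $w$, flags thus determine the dimension of each individual network up to a logarithmic factor. This factor cannot be removed: some networks with $w=f=1$ need $\Omega(\log m/\log\log m)$ dimensions. If any one of the relations DC, EC, PO, TPP and NTPP is absent, we show that $12w+2$ dimensions suffice, whatever the number of variables. This is optimal up to a constant factor, already for RCC5.

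## 1. Introduction

RCC8 is a calculus of eight topological relations between regions [1]. Two regions may be disconnected (DC), externally connected (EC), partially overlapping (PO) or equal (EQ), or one may be a tangential (TPP) or non-tangential (NTPP) proper part of the other. The coarser calculus RCC5 merges DC and EC into DR, and TPP and NTPP into PP. If regions may have any shape, consistency does not depend on the dimension of the space [2].

In conceptual spaces [3] and in geometric models of ontologies [4], however, regions stand for concepts and are taken to be convex. Deciding whether a convex solution exists in a given dimension is hard [5]. In the plane it is $\exists\mathbb R$-complete, even for atomic networks over $\{\mathrm{PO},\mathrm{DC}\}$ [6].

Schockaert and Li [7] therefore looked for conditions under which consistency guarantees a convex solution. They showed that consistent atomic networks without PO can be convexly realized in $\mathbb R^4$, and those without proper parts in $\mathbb R^3$. For general networks, they showed that $n\ge2$ dimensions suffice for $2n+1$ variables, but not always for $3n$ variables.

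A large concept hierarchy typically contains both proper parts and partial overlaps, so that only the last guarantee applies. This raises the question of which features of a network actually force a high dimension. The counterexamples in [7] point to two. The first is multiple inheritance: in an example based on Radon's theorem, each small region lies in many incomparable larger ones. The second is illustrated by the following variant of their network $\Theta_{nD}$.

**Example 1.** Consider variables $x_i,y_i,e_i$ for $1\le i\le n$, with the following constraints:

- $x_i\ \mathrm{TPP}\ x_j$ and $y_j\ \mathrm{TPP}\ y_i$ for $i<j$;
- $x_i\ \mathrm{EC}\ y_j$, $\ e_j\ \mathrm{TPP}\ x_i$ and $e_j\ \mathrm{EC}\ y_i$ for $i\le j$;
- $x_i\ \mathrm{PO}\ y_j$ and $e_j\ \mathrm{NTPP}\ x_i$ for $i>j$;
- DC for all other pairs.

In a convex solution, let $H_i$ be a hyperplane separating $x_i$ from $y_i$. A point where $e_j$ touches $y_j$ lies on $H_1,\dots,H_j$, but not on $H_{j+1}$. Each hyperplane thus lowers the dimension of the intersection, and $n$ dimensions are needed. We call such a pattern a *flag* of length $n$.

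We show that, up to a logarithmic factor, these two features are the only sources of high dimension. Let $m$ be the number of variables of a consistent atomic network, $w$ its inheritance width and $f$ the length of its longest flag (see Section 3). Our contributions are as follows.

1. The least dimension of a convex solution is at least $f$ and at most $O(w^4(w+f)\log m)$. For bounded $w$, it can be approximated within a factor $O(\log m)$ in randomized polynomial time.
2. A dependence on $m$ is unavoidable. Networks with $w=f=1$ may need $\Omega(\log m/\log\log m)$ dimensions.
3. If one of DC, EC, PO, TPP and NTPP does not occur, then $12w+2$ dimensions suffice. For RCC5, the worst case lies between $4w-1$ and $6w+1$.

Several related results bound a dimension by a local parameter. Wegner [8] showed that every $k$-dimensional simplicial complex is the nerve of convex sets in $\mathbb R^{2k+1}$. Tancer [9] proved this optimal, and Jeffs [10] extended the upper bound to intersection complete codes. These results limit the number of sets that share a point, and so exclude deep hierarchies.

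Chalopin, Chepoi and Knauer [11] realize set systems by hyperplanes that cut a convex set. They use two dimensions for trees and $2k$ for $k$-dimensional multisimplicial complexes, and they ask for a linear bound for median systems. One of our tools, Lemma 3, is closely related to that question, which we do not pursue here. Gokhale et al. [12] represent reachability by inner products, using three dimensions for rooted trees and $O(t\log m)$ for treewidth $t$. None of [8–12] prescribes which contacts take place on boundaries, which is the main difficulty in full RCC8.

Section 2 recalls the necessary background, and Section 3 gives an overview of the results. Section 4 treats bounds that are independent of $m$, and Section 5 treats general networks.

## 2. Preliminaries

### 2.1. The region connection calculus

A *region* is a non-empty subset of $\mathbb R^n$ that equals the closure of its interior. Two regions are *connected* (C) if they intersect, and they *overlap* (O) if their interiors intersect. They are in relation DC if they are not connected, EC if they are connected without overlapping, and PO if they overlap and neither contains the other. A proper part of a region is non-tangential if it lies in the interior of that region, and tangential otherwise.

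An *atomic network* $\Theta$ specifies one base relation for every pair from a set $V$ of $m$ variables. We assume that EQ does not hold between distinct variables, and we do not count inverse relations separately. A *solution* $\mathcal S$ assigns regions to the variables so that the specified relations hold, and $\Theta$ is *consistent* if it has a solution. We write $\dim(\Theta)$ for the least $n\ge1$ such that $\Theta$ has a solution by convex regions in $\mathbb R^n$.

For variables $a$ and $b$, we write $a\le b$ if $a=b$ or $a$ is a proper part of $b$, and $a\ll b$ if $a\ \mathrm{NTPP}\ b$. The relations O and C are reflexive and symmetric. Every consistent atomic network satisfies:

- **(R1)** $\le$ is a partial order.
- **(R2)** If $a\le b\ll c\le d$, then $a\ll d$.
- **(R3)** If $a\ \mathrm O\ b$ and $b\le c$, then $a\ \mathrm O\ c$. The same holds for C.
- **(R4)** If $a\ \mathrm C\ b$ and $b\ll c$, then $a\ \mathrm O\ c$.

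Conversely, these conditions imply consistency, since the proof of Theorem 1(a) builds a solution from them alone. The consistency of Example 1 is easily checked in this way.

An *EC pair* is a pair $(a,b)$ with $a\ \mathrm{EC}\ b$. An EC pair $(c,d)$ lies *above* $(a,b)$ if $a\le c$ and $b\le d$. A *maximal pair* is an EC pair with no other EC pair above it.

### 2.2. Partial orders and convex sets

We write ${\uparrow}a=\{b\mid b\ge a\}$ and ${\downarrow}a=\{b\mid b\le a\}$. A set $U$ is an *up-set* if ${\uparrow}a\subseteq U$ for all $a\in U$. The *width* of a set is the largest size of an antichain in it. By Dilworth's theorem [13], a set of width $k$ can be partitioned into $k$ chains.

Two convex regions in relation EC are separated by a hyperplane. This hyperplane contains their intersection and misses both interiors.

The *nerve* of a family of sets is the simplicial complex of its subfamilies with non-empty intersection. We use the following theorem of Tancer [9]: the barycentric subdivision of the $k$-skeleton of the $(2k+2)$-simplex is not the nerve of any family of convex sets in $\mathbb R^{2k}$.

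## 3. Overview of the results

We associate three numbers with a consistent atomic network $\Theta$.

The *inheritance width* $w$ is the largest width of a set ${\uparrow}a$. Thus $w=1$ means that the part-of hierarchy is a forest. A bound on $w$ does not limit the depth of the hierarchy, the number of parts of a region, or the number of regions that it overlaps.

The *contact number* $s$ is the largest number of maximal pairs that lie above a single EC pair.

A *flag* of length $k$ consists of EC pairs $(c_1,d_1),\dots,(c_k,d_k)$ and $(a_1,b_1),\dots,(a_k,b_k)$ such that:

- **(F1)** $a_j\le c_i$ and $b_j\le d_i$ whenever $i\le j$;
- **(F2)** for each $j<k$, one of $a_j,b_j$ is a non-tangential proper part of one of $c_{j+1},d_{j+1}$.

The *flag number* $f$ is the largest length of a flag. If EC does not occur, then $s=f=0$.

Our results are summarized below. The last column gives dimensions that are needed by some networks in the class.

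| Consistent atomic networks | Always sufficient | Sometimes necessary |
|---|---|---|
| RCC5 | $6w+1$ | $4w-1$ |
| RCC8, one of the five relations absent | $12w+2$ | $4w-1$ |
| RCC8, $w=1$ | $s+7$ | $s$ |
| RCC8, $w=f=1$ | $O(\log m)$ | $\Omega(\log m/\log\log m)$ |

The main result, Theorem 2, holds for every consistent atomic RCC8 network:
$$f\ \le\ \dim(\Theta)\ \le\ 114\,w^4(w+f)\log_2(m+1).$$

All upper bounds follow the same plan. We choose one point for each pair of connected variables, and realize each region as a convex hull of such points and of small balls around them. Containment and contact then hold by construction, so that it only remains to find separating hyperplanes.

## 4. Restricting the set of base relations

### 4.1. Lower bounds

**Proposition 1.** *For every $w\ge1$ there is a consistent atomic RCC5 network of inheritance width $w$ that has no convex solution in fewer than $4w-1$ dimensions.*

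*Proof.* Let $K$ be the complex from Tancer's theorem, with $k=2w-1$. Its maximal faces have $2w$ vertices. Since $K$ is a barycentric subdivision, every set of pairwise adjacent vertices is a face.

Take a variable for each face $\sigma$ with $1$ or $w$ vertices. Let $\sigma\le\tau$ iff $\tau\subseteq\sigma$, and let $\sigma$ overlap $\tau$ iff $\sigma\cup\tau$ is a face. If we read DR as DC and PP as TPP, then (R1)–(R4) hold, so the network is consistent. Its inheritance width is $w$.

In a convex solution, consider the interiors of the regions assigned to the vertices. Each maximal face is the union of two faces with $w$ vertices. These two faces overlap, so the interiors for the vertices of the maximal face have a common point. Each non-face contains two vertices in relation DR. Hence the nerve of the interiors is $K$, and the dimension exceeds $2k=4w-2$. ∎

Read as an RCC8 network, this example has $f=s=0$. The parameter $w$ can therefore not be dropped from any of our upper bounds.

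### 4.2. Upper bounds

#### Associating variables with convex regions

A *witness* is a set $U={\uparrow}a\cup{\uparrow}b$ with $a\ \mathrm C\ b$, where $a=b$ is allowed. It is an up-set of width at most $2w$, and its elements are pairwise connected by (R3). We call $U$ *solid* if its elements pairwise overlap, which happens iff $a\ \mathrm O\ b$.

A variable $c\in U$ is *inner* in $U$ if $U$ is solid, or if $e\ll c$ for some $e\in U$. By (R2), the second condition means that $a\ll c$ or $b\ll c$. The inner variables form an up-set.

**Lemma 1.** *Suppose that a witness $U={\uparrow}a\cup{\uparrow}b$ contains both members of an EC pair $(c,d)$. Then, after exchanging $a$ and $b$ if necessary, $(a,b)$ is an EC pair with $a\le c$ and $b\le d$. Moreover, neither $c$ nor $d$ is inner in $U$.*

*Proof.* As $c$ and $d$ do not overlap, $U$ is not solid, and $c$ and $d$ have no common lower bound. This gives the first claim, and also $b\not\le c$. If $a\ll c$, then $b\ \mathrm O\ c$ by (R4), and $d\ \mathrm O\ c$ by (R3), a contradiction. So $c$ is not inner, and by symmetry neither is $d$. ∎

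We say that a real number $h$ has the *correct sign* for a witness $U$ and an EC pair $(c,d)$ if:

- $h\ge0$ when $c\in U$, and $h>0$ when $c$ is inner in $U$;
- $h\le0$ when $d\in U$, and $h<0$ when $d$ is inner in $U$.

**Lemma 2.** *Suppose that distinct points $p_U\in\mathbb R^n$ are assigned to the witnesses, such that:*

1. *whenever $a\ \mathrm{DC}\ b$, some affine function is positive at all $p_U$ with $a\in U$ and negative at all $p_U$ with $b\in U$;*
2. *for every maximal pair, some affine function $h$ is such that $h(p_U)$ has the correct sign for every witness $U$.*

*Then $\dim(\Theta)\le n+1$.*

*Proof.* Append the coordinate $\|p_U\|^2$ to each point. Both assumptions remain true, and each $p_U$ is now a vertex of the convex hull of all the points.

For $c\in U$, let $\Delta_U(c)$ be the largest $j$ for which there is a chain $e_0\ll\dots\ll e_j=c$ in $U$, increased by one if $U$ is solid. Then $\Delta_U(c)>0$ iff $c$ is inner. By (R2), $c\le c'$ implies $\Delta_U(c)\le\Delta_U(c')$, and the inequality is strict if $c\ll c'$. Writing $B(p,\eta)$ for a closed ball, define
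$$\mathcal S(c)=\operatorname{conv}\bigcup_{U\ni c}B\big(p_U,\ \eta\,\Delta_U(c)\big),$$
where $\eta>0$ is sufficiently small. This set is compact and convex. It has interior points because ${\uparrow}c$ is a solid witness, so it is a region. We check the relations.

- If $c\le c'$, then $\mathcal S(c)\subseteq\mathcal S(c')$. If $c\ll c'$, then even $\mathcal S(c)+B(0,\eta)\subseteq\mathcal S(c')$.
- If $c\not\le c'$, then the vertex $p_{{\uparrow}c}$ lies in $\mathcal S(c)$ but not in $\mathcal S(c')$.
- Let $c\ \mathrm{TPP}\ c'$ and $U={\uparrow}c$. By (R2), $\Delta_U(c)=\Delta_U(c')=1$. Take a linear function that is larger at $p_U$ than at all other witness points. Its maximum over $\mathcal S(c')$ is attained on $B(p_U,\eta)\subseteq\mathcal S(c)$. Hence $\mathcal S(c)$ meets the boundary of $\mathcal S(c')$.
- If $a\ \mathrm C\ b$, then $\mathcal S(a)$ and $\mathcal S(b)$ share the point of ${\uparrow}a\cup{\uparrow}b$. If $a\ \mathrm O\ b$, they share a ball around it.
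- If $a\ \mathrm{DC}\ b$, then the two regions are disjoint by the first assumption.
- If $a\ \mathrm{EC}\ b$, take a maximal pair $(c,d)$ above $(a,b)$. Its function $h$ is non-negative on $\mathcal S(c)$ and non-positive on $\mathcal S(d)$. It is not constant, since $h(p_{{\uparrow}c})>0>h(p_{{\uparrow}d})$. Hence $\mathcal S(a)$ and $\mathcal S(b)$ do not overlap. ∎

#### Associating up-sets with points

The next lemma tests membership of an up-set by affine functions, in a dimension that depends only on the width. A partition into chains will provide the pivots of a linear system, as in structural controllability [14] and in the theory of generic nilpotent matrices [15]. Signs are controlled by a ping-pong argument with cones, of the kind familiar from linear groups.

**Lemma 3.** *Let $(V,\le)$ be a partial order on $m$ elements, let $k\ge1$ and let $\delta>0$. There are affine functions $\varphi_a$ on $\mathbb R^{3k}$, for $a\in V$, and a point $x_U\in\mathbb R^{3k}$ for every up-set $U$ of width at most $k$, such that*
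$$|\varphi_a(x_U)|\le\delta\ \text{ if } a\in U,\qquad \varphi_a(x_U)\ge1\ \text{ if } a\notin U.$$

*Proof.* **Cones.** Let $\Pi\cong\mathbb R^3$ be the space of polynomials in $t$ of degree at most two, with any norm, and let $\mathbf 1$ be the constant polynomial. Choose distinct reals $t_a$ for $a\in V$, and put $q_a=(t-t_a)^2$. Define the open convex cones
$$L_a=\{P\in\Pi\mid P(t_a)>\kappa\|P\|\},\qquad K_a=\bigcap_{b\ne a}L_b,$$
where $\kappa>0$ is so small that $\mathbf 1\in L_a$ and $q_a\in K_a$ for all $a$.

Let $N_a$ be the linear map with $\mathbf 1\mapsto t-t_a\mapsto-q_a\mapsto0$, and put $E_a(\tau)=I+\tau N_a+\tau^2N_a^2/2$. Then
$$E_a(\tau)E_a(\tau')=E_a(\tau+\tau'),\qquad (E_a(\tau)P)(t_a)=P(t_a),\qquad N_a^2P=-P(t_a)\,q_a.$$
As $|\tau|\to\infty$, the polynomial $-2E_a(\tau)P/(\tau^2P(t_a))$ therefore tends to $q_a$, uniformly for $P\in L_a$. So there is a $\tau_0>0$ such that
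$$-E_a(\tau)L_a\subseteq K_a\qquad\text{for all } a\in V \text{ and } |\tau|\ge\tau_0.\tag{1}$$

**The functions.** Add a set $\Omega$ of $k$ new elements, each lying above all of $V$. Give the elements $b\in V\cup\Omega$ distinct positive integer multiples $\tau_b$ of $\tau_0$. Let $\beta\ge1$ bound the norms of all maps $E_a(\tau_b)$ and $E_a(\tau_b-\tau_{b'})$, and fix $\theta>(m\beta)^m$.

Give the pairs $a<b$ distinct powers of two $\gamma_{ab}$ as weights, and put $\alpha_{ab}=\theta^{\gamma_{ab}}$. For all other pairs, put $\alpha_{ab}=0$. Let $D_a(\varepsilon)$ be the linear map that multiplies $\mathbf 1$ by $\varepsilon^2$, and $t-t_a$ and $q_a$ by $\varepsilon$. Consider the following equations in unknowns $y_b\in\Pi$:
$$D_a(\varepsilon)\,y_a=F_a,\qquad\text{where } F_a=\mathbf 1+\sum_{b>a}\alpha_{ab}E_a(\tau_b)\,y_b\qquad(a\in V).\tag{2}$$
For $\varepsilon>0$, they determine each $y_a$, from the top of the order downwards, as an affine function of $x=(y_\omega)_{\omega\in\Omega}\in\mathbb R^{3k}$. We define
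$$\varphi_a(x)=\varepsilon^2y_a(t_a)=F_a(t_a).$$

**The points.** Fix $U$. A *matching* is an injective map $\mu:U\to U\cup\Omega$ with $\mu(a)>a$ for all $a$. One exists: partition $U$ into at most $k$ chains, send each element to its successor in its chain, and send the tops of the chains into $\Omega$. Let $\mu$ be the unique matching of largest weight $\sum_a\gamma_{a\mu(a)}$.

Put $y_b=0$ for $b\in(U\cup\Omega)\setminus\mu(U)$, and write $z_a=y_{\mu(a)}$. Since $U$ is an up-set, the equations (2) for $a\in U$ form a square linear system in the $z_a$. For $\varepsilon=0$, it is equivalent to $z=z^0+Tz$, where $T_{aa}=0$ and
$$z_a^0=-\frac{1}{\alpha_{a\mu(a)}}E_a(-\tau_{\mu(a)})\mathbf 1,\qquad T_{ab}=-\frac{\alpha_{a\mu(b)}}{\alpha_{a\mu(a)}}E_a(\tau_{\mu(b)}-\tau_{\mu(a)})\quad(b\ne a).$$
By (1), $z_a^0\in K_a$, and $T_{ab}$ maps the closure of $K_b$ into the closure of $K_a$.

Consider a simple cycle $a_1,\dots,a_j,a_{j+1}=a_1$ along which all blocks $T_{a_ia_{i+1}}$ are non-zero. Sending each $a_i$ to $\mu(a_{i+1})$ instead of $\mu(a_i)$ gives another matching, which has smaller weight. So the product of the ratios $\alpha_{a_i\mu(a_{i+1})}/\alpha_{a_i\mu(a_i)}$ along the cycle is at most $1/\theta$.

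A walk of length $j$ decomposes into a simple path and at least $(j-m)/m$ simple cycles. It follows that $\|T^j\|=O\big((m\beta)^j\theta^{-j/m}\big)$, which decays geometrically. The system is thus non-singular, with solution $z=z^0+\sum_{j\ge1}T^jz^0$. Each $z_a$ is the sum of an element of $K_a$ and an element of its closure, so $z_a\in K_a$.

For small $\varepsilon>0$, the system remains non-singular, and its solution remains bounded and satisfies $z_a\in K_a$. Let $x_U$ consist of the resulting values $y_\omega$. For $a\in U$, we then have $\varphi_a(x_U)=O(\varepsilon^2)$.

**Elements outside $U$.** Evaluate all $y_b$ at $x_U$. We show, from the top downwards, that each $a\in V\setminus U$ satisfies $\varphi_a(x_U)\ge1$ and $y_a\in\bigcap_{c\in V}L_c$.

Every $b>a$ has $y_b\in L_a\cup\{0\}$. For $b\in V\setminus U$, this holds by induction. For $b\in U\cup\Omega$, either $y_b=0$, or $y_b\in K_{a'}$ for some $a'\in U$, and $a'\ne a$. Hence
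$$\varphi_a(x_U)=F_a(t_a)\ \ge\ 1+\kappa\sum_{b>a}\alpha_{ab}\|y_b\|.$$
This is at least $1$. It also shows that $\|F_a\|/F_a(t_a)$ is bounded independently of $\varepsilon$. By (2), we obtain $\varepsilon^2y_a/F_a(t_a)=\mathbf 1+O(\varepsilon)$, which lies in every $L_c$ when $\varepsilon$ is small.

There are finitely many sets $U$, so a single sufficiently small $\varepsilon$ works for all of them. ∎

#### Bounds that are independent of the number of variables

From now on, we apply Lemma 3 with $k=2w$ and $\delta<1/2$. The witnesses then receive distinct points $x_U\in\mathbb R^{6w}$. Writing $\psi_{cd}=\varphi_d-\varphi_c$, we have
$$\psi_{cd}(x_U)>\tfrac12\ \text{ if } c\in U,\ d\notin U,\qquad \psi_{cd}(x_U)<-\tfrac12\ \text{ if } d\in U,\ c\notin U.\tag{3}$$
No witness contains two disconnected variables, so these functions satisfy the first assumption of Lemma 2.

**Theorem 1.** *Let $\Theta$ be a consistent atomic RCC8 network.*

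*(a) It holds that $\dim(\Theta)\le6w+s+1$.*

*(b) If no member of an EC pair has a non-tangential proper part in $V$, then $\dim(\Theta)\le12w+2$.*

*Proof.* (a) Fix one orientation $R=(c,d)$ of each maximal pair, and choose distinct reals $t_R$. For a witness $U$, let $P_U$ be the Lagrange polynomial with $P_U(t_R)=-\psi_{cd}(x_U)$ for each $R=(c,d)$ contained in $U$, or zero if there is no such pair. By Lemma 1, $P_U$ has degree less than $s$.

The prescribed values are at most $2\delta$ in absolute value. Choosing $\delta$ after the $t_R$, we can thus ensure that $|P_U(t_R)|<1/2$ for all $U$ and $R$.

Let $p_U\in\mathbb R^{6w+s}$ consist of $x_U$ and the coefficients of $P_U$. The number $\psi_{cd}(x_U)+P_U(t_R)$ is an affine function of $p_U$. If $U$ contains both $c$ and $d$, it is zero, which is the correct sign by Lemma 1. Otherwise it has the correct sign by (3). Now apply Lemma 2.

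(b) Let $p_U=(x_U,x_U,1)$ if $U$ is solid, and $p_U=(x_U,0,0)$ otherwise. For each maximal pair $(c,d)$, there is a linear function of the last $6w+1$ coordinates that equals $\psi_{cd}(x_U)$ for solid witnesses and zero for the others. A solid witness does not contain both $c$ and $d$. In any other witness, neither of them is inner. So all signs are correct, and Lemma 2 applies. ∎

**Corollary 1.** *If one of DC, EC, PO, TPP and NTPP does not occur in a consistent atomic RCC8 network $\Theta$, then $\dim(\Theta)\le12w+2$. Every consistent atomic RCC5 network has a convex solution in $\mathbb R^{6w+1}$.*

*Proof.* If NTPP is absent, Theorem 1(b) applies. It also applies if DC is absent, since $e\ll c$ and $c\ \mathrm{EC}\ d$ force $e\ \mathrm{DC}\ d$ by (R4).

In the other cases, we show that $s\le1$ and use Theorem 1(a). If EC is absent, then $s=0$. This also covers RCC5, by reading DR as DC and PP as TPP. If TPP is absent, then every EC pair is maximal by Lemma 1.

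Finally, let PO be absent, so that overlapping variables are comparable. Two distinct maximal pairs above the same EC pair can then be written as $(c,d)$ and $(c',d')$, with $c<c'$ and $d'<d$. The variables $c'$ and $d$ are connected, and by maximality they overlap. So $c'\le d$ or $d\le c'$. This gives $c\le d$ or $d'\le c'$, a contradiction. ∎

Networks without PO, and networks without proper parts, have $w=1$. Corollary 1 thus gives a common explanation of why these fragments need only boundedly many dimensions, although the constants in [7] are better.

## 5. Bounds on the number of dimensions for general RCC8 networks

### 5.1. Upper bounds

Theorem 1(a) spends one dimension on each hyperplane that must pass through a given point. There may be linearly many such hyperplanes, even when all flags are short. To do better, we divide the maximal pairs into classes, in such a way that each witness contains pairs from only a few classes. We then show that each class can be handled with $O(f+1)$ dimensions.

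Suppose that $V$ is partitioned into chains, which we call *tracks*. The two members of an EC pair lie on different tracks. A *cell* consists of all maximal pairs that join two given tracks, oriented in the same way. Distinct maximal pairs do not lie above each other, so a cell can be listed as
$$(c_1,d_1),\dots,(c_N,d_N)\qquad\text{with } c_1<\dots<c_N \text{ and } d_1>\dots>d_N.\tag{4}$$
A cell is *active* for a witness $U$ if $U$ contains both members of one of its pairs.

For a forest, suitable tracks are given by the heavy path decomposition [16]. For general orders, we use the random ranks that underlie Cohen's method for estimating the sizes of reachability sets [17].

**Lemma 4.** *Let $\rho=\lfloor3\log_2(m+1)\rfloor$. The tracks can be chosen so that at most $2w^4\rho$ cells are active for each witness.*

*Proof.* Partition each set ${\uparrow}a$ into at most $w$ chains. This gives at most $m^2$ chains in total, which we call *reference chains*. Rank the variables by a uniformly random permutation, and let $\pi(c)$ be the element of ${\downarrow}c$ of least rank.

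Along a reference chain, the sets ${\downarrow}c$ are nested. Independently of the ranks, list $V$ so that these sets are initial segments. Each value of $\pi$ on the chain is then a record of this list, that is, an element of smaller rank than all earlier ones.

The number $X$ of records is a sum of independent indicators with probabilities $1,\frac12,\dots,\frac1m$. Hence $\mathbb E[2^X]=m+1$, and
$$\Pr[X>\rho]\le(m+1)\,2^{-\rho-1}<(m+1)^{-2}.$$
With probability at least $1/(m+1)$, therefore, $\pi$ takes at most $\rho$ values on every reference chain. Fix such a ranking. The rank of $\pi(c)$ is monotone along a chain, so $\pi$ changes fewer than $\rho$ times along each reference chain.

Each set $\pi^{-1}(e)$ is contained in ${\uparrow}e$. Partition it into at most $w$ chains, and take all these chains as the tracks.

Let $U={\uparrow}a\cup{\uparrow}b$. By Lemma 1, each maximal pair in $U$ has one member $c$ on a reference chain of $a$, and the other member $d$ on a reference chain of $b$. There are at most $w^2$ choices for these two chains. For each choice, the pairs can be ordered as in (4), so $(\pi(c),\pi(d))$ takes fewer than $2\rho$ values. Each value accounts for at most $w^2$ cells. ∎

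The next lemma is the only place where the absence of long flags is used.

**Lemma 5.** *Consider a cell, listed as in (4). There are $4f+3$ real functions on $\{1,\dots,N\}$ with the following property. For every witness $U$ for which the cell is active, some linear combination $g_U$ of these functions is such that $g_U(i)$ has the correct sign for $U$ and $(c_i,d_i)$, for all $i$.*

*Proof.* We only consider witnesses for which the cell is active. Each has indices $l\le r$ such that $c_i\in U$ iff $i\ge l$, and $d_i\in U$ iff $i\le r$. It suffices to find a non-decreasing $g_U$ that vanishes on $[l,r]$, is positive where $c_i$ is inner, and is negative where $d_i$ is inner.

If some $c_i$ is inner in $U$, let $\nu$ be the least such index. Then $c_i$ is inner iff $i\ge\nu$, and $\nu>r$ by Lemma 1. We call $\{r+1,\dots,\nu\}$ the *window* of $U$. Thus $g_U$ must be constant on $[l,r]$ and must increase at some position of the window.

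**Choosing the positions.** Let $X_{N+1}=\{1,\dots,N\}$. For $z=N,\dots,1$, let $X_z$ be an inclusion-minimal subset of $X_{z+1}$ that meets the windows of all witnesses with $l\le z$. We claim that
$$|\{x\in X_z\mid x>z\}|\le2f+1\qquad(1\le z\le N).\tag{5}$$

Suppose that $z<x_1<\dots<x_{2k}$, where all $x_i$ belong to $X_z$. By minimality, for each $j\le k$ there is a witness $U_j$ with $l_j\le z$ whose window meets $X_z$ only in $x_{2j}$. Hence $r_j\ge x_{2j-1}$, and $\nu_j<x_{2j+1}$ if $j<k$.

It follows that $U_j$ contains the pairs with indices $x_1,x_3,\dots,x_{2j-1}$. If $j<k$, the variable $c_{x_{2j+1}}$ is moreover inner in $U_j$. By Lemma 1, we can write $U_j={\uparrow}a_j\cup{\uparrow}b_j$ for an EC pair $(a_j,b_j)$ with $a_j\le c_{l_j}$. For each $i\in[l_j,r_j]$, we then have $a_j\le c_i$, and hence $b_j\le d_i$. So the pairs with indices $x_1,x_3,\dots,x_{2k-1}$, together with the pairs $(a_j,b_j)$, form a flag of length $k$. Thus $k\le f$, which proves (5).

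**Colouring the positions.** For $1\le x\le N$, let $J_x=\{z\mid z<x,\ x\in X_z\}$, and discard those $x$ for which $J_x$ is empty. Since the sets $X_z$ are nested, each remaining $J_x$ is an interval of integers that ends at $x-1$. By (5), no integer lies in more than $2f+1$ of these intervals. Colouring greedily by left endpoints, we can therefore give the positions $2f+1$ colours so that positions of the same colour have disjoint intervals.

For each colour, consider the function $g$ for which $g(i)$ is the number of positions $x\le i$ of that colour.

Let $U$ have a window, and choose $x\in X_l$ in it. Then $J_x\supseteq[l,r]$. No position $x'$ with $l<x'\le r$ has the same colour as $x$, because $x'-1$ would lie in both $J_{x'}$ and $J_x$. So the function $g$ of this colour is constant on $[l,r]$, and $g(\nu)>g(r)$. Put $g_U^+=g-g(r)$. If $U$ has no window, put $g_U^+=0$.

Now repeat the construction with the order of the cell reversed and the roles of $c$ and $d$ exchanged, and negate the result. With $2f+1$ further functions, we obtain a non-decreasing $g_U^-$ that vanishes on $[l,r]$ and is negative where $d_i$ is inner. Then $g_U=g_U^++g_U^-$ is as required. Including the constant function, we have used $4f+3$ functions. ∎

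We can now prove the main result.

**Theorem 2.** *Every consistent atomic RCC8 network $\Theta$ with $m$ variables, inheritance width $w$ and flag number $f$ satisfies*
$$f\ \le\ \dim(\Theta)\ \le\ 114\,w^4(w+f)\log_2(m+1).$$

*Proof.* For the lower bound, consider a flag of length $k$ and a convex solution $\mathcal S$ in $\mathbb R^n$. Let $H_i$ be a hyperplane separating $\mathcal S(c_i)$ from $\mathcal S(d_i)$. A point of $\mathcal S(a_j)\cap\mathcal S(b_j)$ lies in $H_1\cap\dots\cap H_j$ by (F1). If $j<k$, it lies outside $H_{j+1}$ by (F2). Hence
$$\mathbb R^n\supsetneq H_1\supsetneq H_1\cap H_2\supsetneq\dots\supsetneq H_1\cap\dots\cap H_k\ne\emptyset,$$
and $n\ge k$.

For the upper bound, choose the tracks by Lemma 4, and put $M=2w^4\rho$. Assign distinct non-zero reals $t_\Gamma$ to the cells $\Gamma$. Let $\mathbf g_\Gamma(i)\in\mathbb R^{4f+3}$ be the vector of values at $i$ of the functions from Lemma 5. For each witness $U$, we define two polynomials.

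- $Q_U(t)$ is the product of $(t-t_\Gamma)^2$ over all cells $\Gamma$ that are active for $U$. Its degree is at most $2M$.
- $\mathbf P_U(t)$ takes values in $\mathbb R^{4f+3}$. For each active cell $\Gamma$, its value at $t_\Gamma$ is the vector of coefficients of $g_U$ in that cell. By interpolation, we can take its degree to be less than $M$.

Let $p_U$ consist of all coefficients of the vector polynomials $Q_U(t)\,(1,x_U)$ and $\mathbf P_U(t)$. These points are distinct, because $x_U$ can be recovered from $p_U$. For any fixed real $t$ and any affine function $\psi$, the number $Q_U(t)\,\psi(x_U)$ is a linear function of $p_U$.

If $a\ \mathrm{DC}\ b$, we use the function $Q_U(0)\,\psi_{ab}(x_U)$. As $Q_U(0)>0$, it satisfies the first assumption of Lemma 2.

If $(c,d)$ is the $i$-th pair of the cell $\Gamma$, we use the linear function
$$h(p_U)=Q_U(t_\Gamma)\,\psi_{cd}(x_U)+\zeta\ \mathbf P_U(t_\Gamma)\cdot\mathbf g_\Gamma(i),$$
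where $\zeta>0$ is small. If $\Gamma$ is active for $U$, then $h(p_U)=\zeta g_U(i)$, which has the correct sign by Lemma 5. If $\Gamma$ is not active, then $Q_U(t_\Gamma)>0$, and $U$ contains at most one of $c$ and $d$. When it contains neither, there is nothing to check. When it contains one, the first term is non-zero and has the correct sign by (3), and it dominates if $\zeta$ is small enough.

By Lemma 2, and since $M\ge6$,
$$\dim(\Theta)\le(2M+1)(6w+1)+M(4f+3)+1\le M(19w+4f).$$
The result follows from $M\le6w^4\log_2(m+1)$. ∎

**Corollary 2.** *There is a randomized algorithm that, given a consistent atomic RCC8 network $\Theta$, runs in expected polynomial time and always returns an integer $F$ with*
$$F\le\dim(\Theta)\le114\,w^4(w+F)\log_2(m+1).$$
*For bounded $w$, this approximates $\dim(\Theta)$ within a factor $O(\log m)$.*

*Proof.* Chain partitions can be computed by bipartite matching. A random ranking is suitable for Lemma 4 with probability at least $1/(m+1)$, and this can be checked. There are at most $m^2$ witnesses, so the sets $X_z$ can be computed in polynomial time.

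Let $K$ be the largest value of the left-hand side of (5), over all cells, both directions and all $z$, and let $K=0$ if there are no cells. Return $F=\lfloor K/2\rfloor$. The proof of (5) shows that $F\le f$. The upper bound in Theorem 2 uses $f$ only through (5), which also holds with $F$ in place of $f$. ∎

### 5.2. Lower bounds

In Example 1, we have $w=1$, $s=n$ and $f\ge n$. By Theorem 1(a), its dimension is at most $n+7$. The lower bound in Theorem 2 can thus be tight up to an additive constant.

One might expect the dimension to be bounded in terms of $w$ and $f$ alone. We now show that this is false. The idea is that, when few dimensions are available, certain points are forced onto hyperplanes on which the network does not place them. These additional incidences then act as a long flag.

**Theorem 3.** *For every $n\ge1$ there is a consistent atomic RCC8 network $\Theta$ with $w=f=1$ and at most $6\cdot n!$ variables such that $\dim(\Theta)\ge n$. In particular, these networks need $\Omega(\log m/\log\log m)$ dimensions.*

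*Proof.* We first define ordered rooted trees $T_k$. The tree $T_1$ is a single node. The tree $T_k$ contains a path $v_1,\dots,v_k$ that starts at the root. For $i<k$, the first child of $v_i$ is the root of a copy of $T_{k-1}$, and its second child is $v_{i+1}$. Since $|T_k|=k+(k-1)|T_{k-1}|$, induction gives $|T_k|\le2\cdot k!$.

Identify the nodes of $T_n$ with their preorder numbers. The descendants of $u$, including $u$ itself, then form an interval $[u,u^*]$. Call two nodes *related* if one is a descendant of the other. Every node related to $u$ is at most $u^*$.

The network has variables $x_u,y_u,e_u$ for each node $u$, and the following constraints:

- $x_u\ \mathrm{TPP}\ x_v$ if $u<v$;
- $y_v\ \mathrm{TPP}\ y_u$ if $v$ is a proper descendant of $u$;
- $x_u\ \mathrm{EC}\ y_v$ if $u\le v$, and $x_u\ \mathrm{PO}\ y_v$ if $u>v$;
- $e_u\ \mathrm{TPP}\ x_v$ if $u\le v\le u^*$, and $e_u\ \mathrm{NTPP}\ x_v$ if $v>u^*$;
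- $e_u\ \mathrm{EC}\ y_v$ if $u$ and $v$ are related;
- DC for all other pairs.

**Consistency.** Conditions (R1) and (R2) are immediate. For (R3), note that enlarging $x_u$ increases its index, that enlarging $y_v$ decreases its index, and that enlarging $e_u$ gives some $x_v$. Moreover, every ancestor of a node related to $u$ is itself related to $u$. For (R4), let $v>u^*$. The variables connected to $e_u$ are $e_u$ itself, some of the $x_i$, and some of the $y_i$ with $i\le u^*$. All of these overlap $x_v$. Finally, each set ${\uparrow}a$ is a chain, so $w=1$.

**Flags.** Clearly $f\ge1$. Suppose that there is a flag of length two. By (F2) and symmetry, we may assume that $a_1=e_u$, and that the pair $(c_2,d_2)$ contains some $x_v$ with $v>u^*$.

Since $a_1\ \mathrm{EC}\ b_1$ and $b_1\le d_1$, we have $d_1=y_i$ for a node $i$ related to $u$. Since $b_2\le d_1$, we have $b_2=y_j$ for a descendant $j$ of $i$. It follows that $c_2=x_v$ and $d_2=y_{j'}$, where $j\ge j'\ge v>u^*$.

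There are two possibilities for $c_1$. If $c_1=e_u$, then $a_2=e_u$, so $j$ is related to $u$. If $c_1=x_{i'}$, then $u\le i'\le i$, so $i$ is a descendant of $u$, and so is $j$. In both cases $j\le u^*$, a contradiction. As every longer flag begins with a flag of length two, we have $f=1$.

**Dimension.** Let $\mathcal S$ be a convex solution, and let $H_i$ be a hyperplane separating $\mathcal S(x_i)$ from $\mathcal S(y_i)$. For a descendant $v$ of $u$, let $A(u,v)$ be the intersection of the $H_i$ over all nodes $i$ on the path from $u$ to $v$. A point of $\mathcal S(e_u)\cap\mathcal S(y_v)$ lies in $A(u,v)$. It also lies in the interior of $\mathcal S(x_i)$ for every $i>u^*$. Hence
$$A(u,v)\ne\emptyset,\qquad\text{and}\qquad A(u,v)\not\subseteq H_i\ \text{ for all } i>u^*.\tag{6}$$

We show by induction on $k$ that the root $u$ of every copy of $T_k$ has a descendant $v$ for which $A(u,v)$ has codimension at least $k$. For $k=1$, take $v=u$.

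Consider a copy of $T_k$ with path $v_1,\dots,v_k$, and suppose that every $A(v_1,v)$ has codimension at most $k-1$. For $i<k$, let $u_i$ be the first child of $v_i$. By induction, some $A(u_i,v)$ has codimension at least $k-1$. It contains $A(v_1,v)$, so the two affine subspaces are equal. In particular, $A(u_i,v)\subseteq A(v_1,v_i)$.

Since $v_{i+1}>u_i^*$, it follows from (6) that $A(v_1,v_i)\not\subseteq H_{v_{i+1}}$. Thus
$$A(v_1,v_1)\supsetneq A(v_1,v_2)\supsetneq\dots\supsetneq A(v_1,v_k),$$
and the last of these subspaces has codimension at least $k$, a contradiction. Taking $k=n$ completes the proof. ∎

## 6. Conclusions

We have examined why a consistent atomic RCC8 network may need many dimensions when its regions have to be convex. If the inheritance width is bounded, the longest flag determines the dimension up to a factor $O(\log m)$, and this factor is optimal up to $O(\log\log m)$. If one of the five relations is absent, the dimension is $O(w)$, whatever the size of the network. In a space with the stated number of dimensions, an ordinary consistency test thus decides whether such an atomic network has a convex solution.

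Some gaps remain. The inheritance width gives a lower bound only in the worst case, so we do not obtain a good approximation for individual networks of large width. We have not optimized the constant or the power of $w$ in Theorem 2, which improves on the bound of [7] only for large networks. It is also open whether $\log m$ can be replaced there by $\log m/\log\log m$, and where the worst case for RCC5 lies between $4w-1$ and $6w+1$.
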